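# Optimal Adversarial Targeting in Polylogarithmically Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The MALT attack chooses its target classes by dividing each logit gap by a gradient norm. Its authors asked whether second-order information gives a better rule. We answer this for networks whose gradients move by at most a fraction $\alpha$ inside the attack ball.

In the $\ell_2$ norm, the class chosen by MALT can be $\frac{1+\alpha}{1-\alpha}$ times farther than the nearest class. We present *SALT (Sketched Almost Linearity Targeting)*, which predicts to second order the outcome of a separate gradient attack on each of $k$ classes. For fixed accuracy and condition number, its number of forward and backward passes is polylogarithmic in $k$ and in the network size. On two-layer networks, SALT comes arbitrarily close to the ratio $1/\sqrt{1-\alpha^2}$, and we prove that every smaller ratio is NP-hard. On deep networks whose hidden layers are also almost linear, its ratio is $1+O(\alpha^2)$. SALT reads hidden neurons, and this is necessary: a method that sees only the logits and their derivatives needs $\Omega(k)$ queries to improve on MALT.

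In the $\ell_\infty$ norm the answer is negative. There MALT's score, taken with the dual norm, has the best possible ratio unless P = NP.

## 1 Introduction

Reliable robustness evaluation uses targeted attacks, and each target costs a separate run. With a thousand classes, nearly all of them must be discarded in advance. AutoAttack (Croce and Hein, 2020a) keeps the nine with the highest confidence. MALT (Melamed, Yehudai and Shamir, 2024) spends one backward pass on each of a hundred candidates and keeps the nine that are closest under a linear approximation. It attacks more images than AutoAttack in a fraction of the time.

The justification for MALT is *mesoscopic almost linearity*: between an input and its adversarial examples, the gradient changes by only a fraction $\alpha$ of its norm. As $\alpha\to0$, the linear ranking becomes exact. However, Melamed et al. measure about the same $\alpha$ on CIFAR-100 and on ImageNet, whose dimensions differ by a factor of almost fifty. This suggests treating $\alpha$ as a constant, and then the linear ranking can be wrong. Their paper ends by asking whether a better targeting method exists, for instance a second-order one.

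The obstacle is cost. Each class has its own gradient direction, and the curvature that matters is the curvature along that direction. Measuring it seems to require work on every class separately, which is what targeting is meant to avoid.

We show that all classes can be handled together. The curvature term is a sum over hidden neurons. It depends on the class through two vectors, and a few passes evaluate any linear measurement of these vectors for every class at once. We can therefore run a streaming algorithm for all $k$ classes at the price of running it for one.

The table summarizes the results. A *ratio* is the distance to the chosen class divided by the distance to the nearest class. Upper bounds hold up to an arbitrarily small fixed error.

| Norm and networks | Ratio achieved | Passes | Lower bound |
|---|---|---|---|
| $\ell_2$, well-conditioned, two layers | $1/\sqrt{1-\alpha^2}$ | polylogarithmic | any smaller ratio is NP-hard |
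| $\ell_2$, well-conditioned, almost linear hidden layers | $1+O(\alpha^2)$ | polylogarithmic | |
| $\ell_2$, any network, access to logits only | $\frac{1+\alpha}{1-\alpha}$ | $O(\log k)$ | any smaller ratio needs $\Omega(k)$ queries |
| $\ell_\infty$, any network | $\frac{1+\alpha}{1-\alpha}$ | $O(\log k)$ | any smaller ratio is NP-hard |

SALT also outputs an adversarial example within the stated ratio. In the first row, then, no polynomial-time attack has a better guarantee, even if it attacks all $k$ classes. None of our theorems assumes random weights or a particular training procedure.

## 2 Related Works

**Linearity and adversarial attacks.** Goodfellow et al. (2015) proposed linearity as the explanation for one-step attacks. Bubeck et al. (2021), Bartlett et al. (2021) and Montanari and Wu (2022) proved that one step succeeds on random networks. Melamed et al. (2024) consider trained two-layer networks with data on a subspace. These analyses concern scales at which the nonlinearity vanishes. Moosavi-Dezfooli et al. (2019) and Singla and Feizi (2020) bound robustness through curvature, for one loss or one pair of classes at a time.

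**Targeting methods.** The linear score also appears in DeepFool (Moosavi-Dezfooli et al., 2016) and FAB (Croce and Hein, 2020b). Gowal et al. (2019) attack every class, Gao et al. (2022) rank classes by confidence, and Tariolle and Yger (2026) choose a target during a black-box attack. We know of no earlier method with a second-order guarantee in $o(k)$ passes.

**Sketching.** Estimating row norms from random matrix-vector products is standard (Indyk, 2006; Sun et al., 2019), and Bu et al. (2021) use it for per-example gradient norms. The upper bounds in the last two rows of the table are direct applications. Martens et al. (2012) estimate Hessians by injecting noise at hidden nodes. Our estimator adapts the precision sampling of Andoni et al. (2011). The new step is the reduction of $k$ nonlinear attacks to one shared sketch.

**Hardness.** Verifying ReLU networks is NP-hard (Katz et al., 2017), and exact verification stays hard after the parameters are randomly perturbed (Soltanalian, 2026). Weng et al. (2018) and Jordan and Dimakis (2020) prove inapproximability for general networks. Our lower bounds hold under the promise of almost linearity and match the upper bounds exactly.

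## 3 SALT – Sketched Almost Linearity Targeting

**Model.** A network has an input $x\in\mathbb R^d$ and $n\ge2$ ordered neurons. Neuron $i$ outputs $h_i=\sigma_i(z_i)$, where $\sigma_i$ is 1-Lipschitz and $z_i$ is affine in $x,h_1,\dots,h_{i-1}$. The logits $N_0,\dots,N_k$ are affine in $(x,h)$. Convolutions and skip connections are allowed. The network has *two layers* if every $z_i$ depends on $x$ alone.

A *pass* is one evaluation, one forward-mode derivative or one backward-mode derivative. Each costs a constant multiple of an evaluation.

**Targets.** Fix an input $x_0$ classified as $0$, and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The norm is $\ell_2$ unless stated otherwise. For $j\in[k]$ put
$$f_j(v)=N_j(x_0+v)-N_0(x_0+v),\qquad m_j=-f_j(0)>0,\qquad g_j=\nabla f_j(0)\neq0 .$$
The distance to class $j$ is $r_j=\inf\{\|v\|:f_j(v)\ge0\}$, and $r_*=\min_jr_j$. MALT ranks classes by $s_j=m_j/\|g_j\|_*$. Throughout, we let it score all $k$ classes and use the dual norm.

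**Almost linearity.** Let $0<\alpha\le0.9$. The network is *$\alpha$-almost linear* on the ball $\|v\|\le R$ if every function $f_j(v)-\langle g_j,v\rangle$ is $\alpha\|g_j\|_*$-Lipschitz there. For smooth networks this says
$$\|\nabla f_j(v)-g_j\|_*\le\alpha\|g_j\|_* ,$$
which is the measure of Melamed et al. applied to each logit difference. Whenever we discuss ratios, we assume that the ball is large enough to contain the attack: $R\ge4r_*/(1-\alpha)$.

### 3.1 Motivation – The best target in an almost linear function

Let $u_j$ be a unit vector with $\langle g_j,u_j\rangle=\|g_j\|_*$. Let $t_j=\inf\{t\ge0:f_j(tu_j)\ge0\}$ be the distance found by one gradient step with a line search.

**Lemma 3.1.** *Let the network be $\alpha$-almost linear.*

1. *In every norm, $\min\{R,\frac{s_j}{1+\alpha}\}\le r_j\le t_j$. Moreover $t_j\le\frac{s_j}{1-\alpha}$ whenever this bound is at most $R$.*
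2. *In the $\ell_2$ norm, $t_j\le r_j/\sqrt{1-\alpha^2}$ whenever this bound is at most $R$.*

The proofs for this section are in Appendix A. By part 1, MALT has ratio at most $\frac{1+\alpha}{1-\alpha}$. By part 2, ranking by $t_j$ has ratio at most $1/\sqrt{1-\alpha^2}$. At $\alpha=0.3$ these are $1.86$ and $1.05$. Computing every $t_j$ directly takes $k$ line searches, so we estimate them instead.

### 3.2 Targeting method

For the algorithm, assume that each $\sigma_i$ is differentiable at $z_i^0=z_i(x_0)$. Let $W\in\mathbb R^{n\times d}$ be the Jacobian of $z$ at $x_0$. Define the remainder of neuron $i$ by
$$\psi_i(t)=\sigma_i(z_i^0+t)-\sigma_i(z_i^0)-\sigma_i'(z_i^0)\,t .$$
It is 2-Lipschitz and vanishes at $0$.

For $e\in\mathbb R^n$, let $F_j(v,e)$ be the value of $f_j(v)$ when each neuron outputs $\sigma_i(z_i)+e_i$. Each class has two vectors indexed by neurons:
$$a_j=\nabla_eF_j(0,0),\qquad b_j=Wg_j .$$
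The first measures how each neuron affects class $j$. The second measures how an attack on class $j$ moves each neuron. Our model of the network is
$$\hat f_j(v)=-m_j+\langle g_j,v\rangle+\sum_{i=1}^na_{ji}\,\psi_i\big((Wv)_i\big).$$
We show in Section 4 that $\hat f_j=f_j$ for two-layer networks, and that the two agree to second order for smooth networks of any depth. Along the gradient,
$$\hat f_j(\tau g_j)=-m_j+\tau\|g_j\|^2+\sum_{i=1}^na_{ji}\,\psi_i(\tau b_{ji}). \tag{1}$$

For any test vector $\xi$, each of the following is available **for all $k$ classes simultaneously**:

- $\langle\xi,g_j\rangle$, from one forward-mode pass with tangent $\xi$ at the input.
- $\langle\xi,a_j\rangle$, from one forward-mode pass with tangent $\xi$ added to the neuron outputs.
- $\langle\xi,b_j\rangle=\langle W^\top\xi,g_j\rangle$, from one backward pass on $\langle\xi,z(x)\rangle$ followed by one forward-mode pass.

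With $\xi$ a coordinate vector, three passes give the contribution of one neuron to (1) for every class. If all neurons contributed comparably, we could sample a few of them. In general different classes depend on different neurons, and we do not know which. The next lemma deals with this using measurements that do not depend on the class.

**Lemma 3.2.** *Let $\eta,p\in(0,\frac14)$ and $\Lambda=\log\frac n{\eta p}$. There is a random matrix $S$ with $n$ columns and $O(\eta^{-4}\Lambda^3)$ rows with the following property. Fix $a,b\in\mathbb R^n$ of norm at most 1, and 2-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$. With probability at least $1-p$, the sum $\sum_ia_i\varphi_i(b_i)$ can be computed to within $\eta$ from $Sa$ and $Sb$, in time $\mathrm{poly}(\Lambda/\eta)$.*

> **Algorithm 1 (SALT).** Input: a network, a point $x_0$, and an accuracy $\eta\le0.01$.
>
> 1. Using Gaussian test vectors, compute for every $j$ numbers $\gamma_j,A_j,B_j\ge0$ with $\gamma_j^2=(1\pm\frac\eta2)\|g_j\|^2$, $\|a_j\|\le A_j\le2\|a_j\|$ and $\|b_j\|\le B_j\le2\|b_j\|$.
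> 2. Put $\hat\kappa=\max\{1,\max_jA_jB_j/\gamma_j^2\}$. Draw $S$ from Lemma 3.2 with accuracy $\eta/(4\hat\kappa)$. Compute $Sa_j$ and $Sb_j$ for every $j$.
> 3. For every $j$, and every $\tau$ in a geometric grid of ratio $1+\eta$ from $m_j/(4\gamma_j^2)$ to $20m_j/\gamma_j^2$, compute an estimate $E_j(\tau)$ of (1).
> 4. Put $\mathrm{score}_j=\gamma_j\cdot\min\{\tau:E_j(\tau)\ge0\}$, where $\min\emptyset=\infty$.
> 5. For the class with the least score, compute $g_j$. Bisect on $[0,2\,\mathrm{score}_j]$ to find $t\le(1+\eta)t_j$ with $f_j(tu_j)\ge0$, and return $tu_j$.

### 3.3 Complexity analysis

The cost depends on a *condition number* $\kappa$, and the accuracy on a *depth error* $\omega$:
$$\kappa=\max\Big\{1,\ \max_j\frac{\|a_j\|\,\|b_j\|}{\|g_j\|^2}\Big\},\qquad \omega=\max_j\sup_{0<t\le R}\frac{|f_j(tu_j)-\hat f_j(tu_j)|}{t\,\|g_j\|}.$$
The algorithm does not need to know $\kappa$, $\omega$, $\alpha$ or $R$.

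**Theorem 3.3.** *For every network, the following hold with probability at least $1-\frac1{nk}$.*

1. *Steps 1–4 use $O\big((\kappa/\eta)^4\log^3(nk\kappa/\eta)\big)$ passes and $(n+k)\,\mathrm{poly}(\kappa/\eta,\log nk)$ further operations. Every estimate satisfies*
$$|E_j(\tau)-\hat f_j(\tau g_j)|\le\eta\,\tau\|g_j\|^2 .$$
2. *If the network is $\alpha$-almost linear and $\omega\le0.01$, then Step 5 uses $O(\log\frac1\eta)$ passes and returns an adversarial perturbation of norm at most*
$$\frac{1+O(\eta+\omega)}{\sqrt{1-\alpha^2}}\;r_* .$$

The first-order score is cheaper and needs no access to hidden neurons.

**Proposition 3.4.** *In both the $\ell_2$ and the $\ell_\infty$ norm, $O(\eta^{-2}\log 2k)$ forward-mode passes give all scores $s_j$ within a factor $1\pm\eta$, with probability at least $0.99$. On an $\alpha$-almost linear network this gives the ratio $(1+O(\eta))\frac{1+\alpha}{1-\alpha}$.*

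## 4 Almost Linearity in the Hidden Layers

We now bound the depth error. Write $\psi(Wv)$ for the vector with entries $\psi_i((Wv)_i)$. The proofs are in Appendix B.

**Lemma 4.1.** *For every network and every $v$, with $e=-\psi(Wv)$,*
$$f_j(v)-\hat f_j(v)=F_j(v,0)-F_j(v,e)+\langle a_j,e\rangle .$$

In a two-layer network $F_j(v,e)=f_j(v)+\langle a_j,e\rangle$, so $\omega=0$. In a deep network the error is bounded by a product of two small quantities: the size of $e$, and the change in $\nabla_eF_j$. For smooth activations these are $O(\|v\|^2)$ and $O(\|v\|)$.

We say that *the hidden layers are $\alpha$-almost linear* if two conditions hold at every $v=tu_j$ with $0<t\le R$:

- $\|\psi(Wv)\|\le\alpha\|Wv\|$.
- The function $e\mapsto F_j(v,e)-\langle a_j,e\rangle$ is $\alpha\|a_j\|$-Lipschitz on $\|e\|\le\|Wv\|$.

The second condition is almost linearity again, with gradients taken at the neurons.

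**Corollary 4.2.** *On $\alpha$-almost linear two-layer networks, SALT has ratio $(1+O(\eta))/\sqrt{1-\alpha^2}$. At any depth, if the network and its hidden layers are $\alpha$-almost linear, then $\omega\le\kappa\alpha^2$. When $\kappa\alpha^2\le0.01$, the ratio is therefore $1+O(\eta+\kappa\alpha^2)$.*

The next proposition gives conditions that involve only the weights and derivatives at $x_0$. When $n$ is proportional to $d$, its radius corresponds to a constant perturbation per input coordinate.

**Proposition 4.3.** *Let $C$ be a constant. Suppose that the depth, the spectral norms of the weight matrices between layers, and the Lipschitz constants of the $\sigma_i'$ are at most $C$. Suppose also that for every $j$,*
$$\|g_j\|\ge1/C,\qquad \|a_j\|_\infty\le C/\sqrt n,\qquad \|b_j\|_\infty\le C/\sqrt n .$$
*Then on the ball of radius $R=\epsilon\sqrt n$ we have $\alpha=O(\epsilon)$, $\kappa=O(1)$ and $\omega=O(\epsilon^2)$. For two-layer networks the condition on $b_j$ is not needed.*

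For such networks and small fixed $\epsilon$, the guarantee improves from $1+O(\epsilon)$ for MALT to $1+O(\epsilon^2)$ for SALT, using $O(\log^3nk)$ passes.

## 5 Optimality

Fix $\alpha\in(0,0.9]$ and $\eta>0$. Call a class *$\rho$-good* if $r_j\le\rho\,r_*$. An attack with ratio $\rho$ identifies a $\rho$-good class, so the bounds below apply to attacks too. Since practical methods output a shortlist, we allow this where we can. The proofs are in Appendix C.

### 5.1 The ratios cannot be improved

Below our ratios, it is hard to discard even one class safely.

**Theorem 5.1.** *Fix $k\ge2$. Unless P = NP, no polynomial-time algorithm always outputs a list of $k-1$ classes containing a $\rho$-good class, in either of these settings:*

1. *The $\ell_2$ norm, $\alpha$-almost linear two-layer ReLU networks with $\kappa\le3$, and $\rho=\frac1{\sqrt{1-\alpha^2}}-\eta$.*
2. *The $\ell_\infty$ norm, $\alpha$-almost linear ReLU networks, and $\rho=\frac{1+\alpha}{1-\alpha}-\eta$.*

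### 5.2 The hidden layers are needed

An *output query* at a point of $\mathbb R^d$ returns all logits and their derivatives of all orders there. One such query already contains everything that MALT uses, together with every Hessian.

**Theorem 5.2.** *Let $\rho=\frac{1+\alpha}{1-\alpha}-\eta$. There is $C=C(\alpha,\eta)$ such that for every $k$ there is a distribution over $\alpha$-almost linear ReLU networks, with $\kappa\le2$ and $\omega=0$, for which the following holds. A randomized algorithm that makes $T$ adaptive output queries and lists $L$ classes includes a $\rho$-good class with probability at most $(CT+L)/k$.*

Theorem 3.3 applies to these networks, so access to the neurons reduces the cost exponentially. For deep networks, access alone is not enough, and some condition on $\omega$ is needed.

**Theorem 5.3.** *Let $\rho=\frac{1+\alpha}{1-\alpha}-\eta$ and $c>0$. Under the Orthogonal Vectors hypothesis, no algorithm finds a $\rho$-good class of every $\alpha$-almost linear ReLU network with $\kappa\le4$ in time $k^{1-c}$ times the number of nonzero weights.*

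## 6 Conclusions

Whether MALT can be improved under almost linearity depends on the norm. In $\ell_2$, a second-order method reduces the error from order $\alpha$ to order $\alpha^2$ in polylogarithmically many passes, and on two-layer networks its ratio is optimal. In $\ell_\infty$, the linear score is already optimal.

These results are asymptotic, and we have not run experiments. The factor $(\kappa/\eta)^4$ is too large for our bound to promise a speed-up at $k=1000$, and reducing it is the main practical question. For deep networks we do not know whether the loss $O(\omega)$ has the best constant. Finally, the $\ell_\infty$ lower bound is a worst-case statement, so properties of trained networks beyond almost linearity might still allow better targeting in that norm.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

Inside the ball, $f_j(v)\le-m_j+(1+\alpha)\|g_j\|_*\|v\|$. On $[0,R]$, the function $t\mapsto f_j(tu_j)$ increases with slope between $(1-\alpha)\|g_j\|_*$ and $(1+\alpha)\|g_j\|_*$. These two facts give part 1.

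For part 2, take $v$ with $\|v\|=r_j$ and $f_j(v)\ge0$. Put $T=r_j/\sqrt{1-\alpha^2}$ and $p=\langle u_j,v\rangle\le T$. By almost linearity,
$$f_j(Tu_j)\ge f_j(v)+\|g_j\|\big(T-p-\alpha\|Tu_j-v\|\big).$$
Since $\|Tu_j-v\|^2=(2-\alpha^2)T^2-2Tp$, we have
$$(T-p)^2-\alpha^2\|Tu_j-v\|^2=\big(p-(1-\alpha^2)T\big)^2\ge0 .$$
Hence $f_j(Tu_j)\ge0$. ∎

### A.2 Proof of Lemma 3.2

We use the following result. Here $y_{-s}$ is $y$ with its $s$ largest entries in absolute value removed.

**Lemma A.1** (Charikar et al., 2002; Larsen et al., 2016). *For $s\le M$ there is a random matrix with $M$ columns, $O(s\log M)$ rows and $O(\log M)$ nonzero entries per column, with the following property. For each fixed $y\in\mathbb R^M$, with probability at least $1-1/M$, one can compute from the image of $y$, in time $s\,\mathrm{polylog}\,M$, a vector $\hat y$ with $O(s)$ nonzero entries such that*
$$\|\hat y-y\|_\infty\le\|y_{-s}\|_2/\sqrt s .$$

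Below, $C$ denotes large absolute constants.

**An unbiased estimator.** Put $c_i=(a_i,b_i)\in\mathbb R^2$, so that $\sum_i\|c_i\|^2\le2$. Let $K=\lceil C\eta^{-2}\Lambda\rceil$. For $l\in[K]$ and $i\in[n]$, draw independent $U_{li}$ uniform on $(0,1)$, and set $X_{li}=c_i/\sqrt{U_{li}}$.

Let $w(\rho)=6\min\{1,(\rho-2)_+\}$. For $x\in\mathbb R^2$ define
$$\Phi_{li}(x)=w(\|x\|)\,\frac{x_1}{\|x\|^2}\cdot\frac{\varphi_i(\sqrt{U_{li}}\,x_2)}{\sqrt{U_{li}}},\qquad \Phi_{li}(0)=0 .$$
The last factor is a 2-Lipschitz function of $x_2$ that vanishes at $0$. So the product of the last two factors is at most 1 in absolute value and has gradient $O(1/\|x\|)$. It follows that $\Phi_{li}$ is bounded by 6, is $C$-Lipschitz, and vanishes on $\|x\|\le2$.

For $c_i\ne0$ we have $\Phi_{li}(X_{li})=w(\|X_{li}\|)\,a_i\varphi_i(b_i)/\|c_i\|^2$. Also $\Pr[\|X_{li}\|>\rho]=\|c_i\|^2/\rho^2$ for $\rho\ge2$. Therefore
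$$\mathbb E\,w(\|X_{li}\|)=6\int_2^3\frac{\|c_i\|^2}{\rho^2}\,d\rho=\|c_i\|^2 .$$
Thus $\Phi_{li}(X_{li})$ has mean $a_i\varphi_i(b_i)$ and second moment at most $9\|c_i\|^2$. These variables are independent and bounded, with total variance at most $18K$. By Bernstein's inequality, with probability at least $1-p/4$,
$$\Big|\frac1K\sum_{l,i}\Phi_{li}(X_{li})-\sum_ia_i\varphi_i(b_i)\Big|\le\frac\eta2 . \tag{2}$$

**The array $X$ has a small tail.** Call $(l,i)$ *large* if $\|X_{li}\|>1$. The expected number of large pairs is at most $2K$. For the other pairs,
$$\mathbb E\sum_{l,i}\|X_{li}\|^2\,\mathbf 1\{\|X_{li}\|\le1\}=K\sum_i\|c_i\|^2\log_+\frac1{\|c_i\|^2}\le K(2\log n+1),$$
where we used $x\log(1/x)\le x\log n+1/n$. Both quantities are sums of independent variables in $[0,1]$. By Chernoff's bound, with probability at least $1-p/4$ there are at most $4K$ large pairs, and the remaining pairs have total squared norm at most $CK\Lambda$.

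**Recovery.** The first coordinates of the $X_{li}$ form the image of $a$ under a linear map that depends only on $U$. The second coordinates form the image of $b$ under the same map. Let $S$ be this map followed by the matrix of Lemma A.1, with $s=\lceil C'K\Lambda/\eta^2\rceil$. We pad with zeros to dimension $M=\max\{Kn,s,\lceil4/p\rceil\}$. Then $S$ has $O(s\Lambda)=O(\eta^{-4}\Lambda^3)$ rows.

With probability at least $1-p/2$, decoding $Sa$ and $Sb$ gives an array $\hat X$ with $O(s)$ nonzero entries and $\|\hat X_{li}-X_{li}\|\le c\eta$ for all $l,i$. The constant $c$ is as small as we like when $C'$ is large.

We output $\frac1K\sum_{l,i}\Phi_{li}(\hat X_{li})$, which has $O(s)$ nonzero terms. If $(l,i)$ is not large, then $\Phi_{li}$ vanishes at both $X_{li}$ and $\hat X_{li}$. Each of the at most $4K$ large pairs changes the sum by at most $Cc\eta$. So the output is within $\eta/2$ of the average in (2). ∎

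### A.3 Proof of Theorem 3.3

**Part 1.** By concentration of $\chi^2$ variables and a union bound, $O(\eta^{-2}\log nk)$ Gaussian test vectors suffice for Step 1, with probability at least $1-\frac1{2nk}$. Condition on their outcome. Then $\hat\kappa\le5\kappa$, and each class has a fixed grid of $O(1/\eta)$ values of $\tau$.

If $A_jB_j=0$, the sum in (1) is zero. Otherwise apply Lemma 3.2 to
$$a=a_j/A_j,\qquad b=b_j/B_j,\qquad \varphi_i(t)=\frac{\psi_i(\tau B_jt)}{\tau B_j},$$
and multiply the result by $\tau A_jB_j$. This estimates the sum in (1) with error at most
$$\frac{\eta\,\tau A_jB_j}{4\hat\kappa}\le\frac{\eta\,\tau\gamma_j^2}4\le\frac{\eta\,\tau\|g_j\|^2}2 .$$
Adding $-m_j+\tau\gamma_j^2$ gives $E_j(\tau)$ with the stated error. Taking $p=\eta/(Cnk^2)$ allows a union bound over all $j$ and $\tau$.

Each row of $S$ costs three passes. Generating $S$ and decoding the $k$ pairs of sketches takes the stated number of operations.

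**Part 2.** Put $\varepsilon=(\eta+\omega)/(1-\alpha)\le0.2$. For a grid point $\tau$ of class $j$, write $t=\tau\|g_j\|$. If $t\le R$, part 1 and the definition of $\omega$ give
$$|E_j(\tau)-f_j(tu_j)|\le\varepsilon(1-\alpha)\,t\,\|g_j\| . \tag{3}$$

Let $j$ be a nearest class. By Lemma 3.1, $t_j\le r_*/\sqrt{1-\alpha^2}\le R/4$. The slope bounds in A.1 give $t_j\in[s_j/1.9,\,10s_j]$. So the grid contains a point with
$$\frac{t_j}{1-\varepsilon}\le t\le\frac{(1+\eta)\,t_j}{1-\varepsilon}.$$
At this point $f_j(tu_j)\ge(1-\alpha)\|g_j\|(t-t_j)\ge\varepsilon(1-\alpha)t\|g_j\|$, and (3) gives $E_j(\tau)\ge0$. Hence
$$\mathrm{score}_j\le\frac{(1+\eta)^2}{1-\varepsilon}\cdot\frac{r_*}{\sqrt{1-\alpha^2}}\le\frac R3 .$$

Now let $j'$ be the chosen class, and let $t$ correspond to the grid point that defines its score. Then $t\le\mathrm{score}_{j'}/(1-\eta)$ and $\mathrm{score}_{j'}\le\mathrm{score}_j$, so $(1+\varepsilon)t\le R$. By (3) and the lower bound on the slope, $f_{j'}((1+\varepsilon)tu_{j'})\ge0$. Therefore
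$$t_{j'}\le\frac{1+\varepsilon}{1-\eta}\,\mathrm{score}_{j'}\le\frac{1+O(\eta+\omega)}{\sqrt{1-\alpha^2}}\,r_* .$$
The interval $[0,2\,\mathrm{score}_{j'}]$ contains $t_{j'}$ and lies in $[0,R]$, where $f_{j'}$ increases along the ray. Its length is $O(r_*)$ and $t_{j'}\ge r_*$, so $O(\log\frac1\eta)$ bisection steps suffice. ∎

### A.4 Proof of Proposition 3.4

For $\ell_2$, use Gaussian test vectors as in Step 1. For $\ell_\infty$, follow Indyk (2006). If $\xi$ has independent standard Cauchy entries, then $\langle\xi,g_j\rangle/\|g_j\|_1$ is standard Cauchy. Its absolute value has median 1 and positive density near 1. By Hoeffding's inequality, the median of $O(\eta^{-2}\log2k)$ samples of $|\langle\xi,g_j\rangle|$ is $(1\pm\frac\eta2)\|g_j\|_1$ for all $j$, with the stated probability. Lemma 3.1 gives the ratio. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.** We claim that in the computation of $F_j(v,e)$, every neuron outputs its first-order expansion in $v$. Suppose this holds for the neurons before $i$. Since $z_i$ is affine in their outputs and in the input, $z_i=z_i^0+(Wv)_i$. Neuron $i$ then outputs
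$$\sigma_i(z_i)-\psi_i((Wv)_i)=\sigma_i(z_i^0)+\sigma_i'(z_i^0)(Wv)_i ,$$
which proves the claim. Hence $F_j(v,e)=-m_j+\langle g_j,v\rangle$, and so $\hat f_j(v)=F_j(v,e)-\langle a_j,e\rangle$. Finally, $f_j(v)=F_j(v,0)$. ∎

**Proof of Corollary 4.2.** For two layers, $\omega=0$. In general, at $v=tu_j$, Lemma 4.1 and the two conditions give
$$|f_j(v)-\hat f_j(v)|\le\alpha\|a_j\|\cdot\alpha\|Wv\|=\alpha^2t\,\frac{\|a_j\|\|b_j\|}{\|g_j\|}\le\kappa\alpha^2\,t\|g_j\| .$$
Now apply Theorem 3.3. ∎

**Proof of Proposition 4.3.** Write $z=Px+Qh+\text{const}$. The norms of $P$ and $Q$ are $O(1)$. Since the depth is bounded, $z$ is an $O(1)$-Lipschitz function of $(v,e)$, and $\|W\|=O(1)$. Also $\|(I-Q^\top D)^{-1}\|=O(1)$ for every diagonal $D$ with entries in $[-1,1]$, because its Neumann series has boundedly many terms. As $\|a_j\|\le C$ and $\|g_j\|\ge1/C$, we get $\kappa=O(1)$.

Let $D$ and $D_0$ be the diagonal matrices of activation slopes at $(v,e)$ and at $(0,0)$. Then
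$$\|(D-D_0)a_j\|\le C\|a_j\|_\infty\|z-z^0\|=O\Big(\frac{\|v\|+\|e\|}{\sqrt n}\Big). \tag{4}$$
Put $a=\nabla_eF_j(v,e)$. Backpropagation says that $a-Q^\top Da$ and $\nabla_vF_j-P^\top Da$ do not depend on $(v,e)$. Hence
$$a-a_j=(I-Q^\top D)^{-1}Q^\top(D-D_0)a_j,\qquad \nabla_vF_j-g_j=P^\top\big(D(a-a_j)+(D-D_0)a_j\big).$$
Both vectors obey the bound (4). Taking $e=0$ gives $\alpha=O(\epsilon)$.

For $v=tu_j$ we have $\|Wv\|_\infty=t\|b_j\|_\infty/\|g_j\|=O(\epsilon)$. Since $|\psi_i(y)|\le Cy^2$, it follows that $\|\psi(Wv)\|=O(\epsilon t)$. We also have $\|\psi(Wv)\|\le2\|Wv\|=O(R)$, so $\|a-a_j\|=O(\epsilon)$ on the segment from $e=0$ to $e=-\psi(Wv)$. Lemma 4.1 now gives $\omega=O(\epsilon^2)$. Only this last paragraph used the condition on $b_j$. ∎

## C Proofs from Section 5

In this appendix $\sigma$ is the ReLU, $x_0=0$ and $N_0\equiv0$. The constant $\zeta>0$ is sufficiently small in terms of $\alpha$ and $\eta$. Every construction has $m_j=\|g_j\|_*=1$, so $r_*\le1/(1-\alpha)$ and we may take $R=\lceil4/(1-\alpha)^2\rceil$. Coefficients that involve $\alpha$ can be rounded toward zero to rational numbers, which changes the estimates by an arbitrarily small amount.

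### C.1 Proof of Theorem 5.1

In each setting we map a 3-CNF formula to one $\alpha$-almost linear function $f$. Its distance $r=\inf\{\|v\|:f(v)\ge0\}$ will be at most $r_{\rm yes}$ if the formula is satisfiable and at least $r_{\rm no}$ otherwise, where $r_{\rm no}>\rho\,r_{\rm yes}$.

**Why this suffices.** We use the self-reduction argument of Selman (1979). Given $k$ formulas, use their functions as the $k$ logits, on disjoint blocks of inputs. If some formula is satisfiable, then every $\rho$-good class belongs to a satisfiable formula. A list of $k-1$ classes therefore lets us discard one formula while keeping a satisfiable one.

To decide a formula, maintain a set of its restrictions. Branch on the next variable, and then discard restrictions until fewer than $k$ remain. After the last variable, a satisfying assignment remains if one exists. This would give P = NP.

**Part 1: Label Cover.** By Arora et al. (1998) and Raz (1998), there are a constant $q=q(\zeta)$ and a polynomial-time reduction that outputs a biregular bipartite graph on $U\cup V$, with maps $\pi_{uw}:[q]\to[q]$ on its edges. A labeling satisfies the edge $uw$ if $\pi_{uw}$ maps the label of $u\in U$ to the label of $w\in V$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by a labeling. Then $\mathrm{val}=1$ for satisfiable formulas, and $\mathrm{val}\le\zeta$ otherwise. Put $p=|V|$.

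*A two-layer substitute for the maximum.* We need a two-layer ReLU network $\phi:\mathbb R^q\to\mathbb R$ of polynomial size such that:

- $\phi$ vanishes near $0$;
- $\phi$ is 1-Lipschitz in $\ell_\infty$ on $[-R\sqrt p,R\sqrt p]^q$;
- $\phi(Y)\ge\|Y\|_\infty-\zeta$ on $[-R,R]^q$.

The function $\phi_0(Y)=\max_a\mathrm{dist}(Y_a,2R\mathbb Z)$ is even, periodic and 1-Lipschitz in $\ell_\infty$. It equals $\|Y\|_\infty$ on $[-R,R]^q$. Convolving with a product of Fejér kernels gives an even, 1-Lipschitz trigonometric polynomial $\phi_1$ within $\zeta/8$ of $\phi_0$. Put
$$\phi_2=\Big(1-\frac\zeta{8R}\Big)\big(\phi_1-\phi_1(0)\big)=\sum_\nu c_\nu\Big(\cos\frac{\pi\langle\nu,Y\rangle}R-1\Big).$$
The sum is over a finite set of integer vectors that depends only on $q,R,\zeta$. The function $\phi_2$ is within $\zeta/2$ of $\phi_0$.

Replace each summand by a piecewise linear function of $\langle\nu,Y\rangle$ that has rational data and vanishes near $0$. Choose its slope within a constant $\theta$ of the true slope on the relevant interval, which has length $O(\sqrt p)$. This takes $O(\sqrt p)$ ReLUs. If $\theta\sum_\nu\|\nu\|_1\le\zeta/(8R)$, the resulting $\phi$ has all three properties.

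*Encoding the instance.* For $y\in\mathbb R^{V\times[q]}$ define
$$Y_{u,a}(y)=\sqrt p\;\mathbb E_{w\sim u}\,y_{w,\pi_{uw}(a)},\qquad H(y)=\mathbb E_{u\in U}\,\phi(Y_u(y)),$$
where $w\sim u$ is a uniform neighbor. Then $H$ is a two-layer network that vanishes near $0$.

We claim that $H$ is $\sqrt{\mathrm{val}}$-Lipschitz on $\|y\|\le R$. Take $y,y'$ in this ball and put $\Delta=y-y'$. Let $a(u)$ maximize $|Y_{u,a}(\Delta)|$ over $a$, and set $P_{w,b}=\Pr_{u\sim w}[\pi_{uw}(a(u))=b]$. By biregularity and Cauchy–Schwarz,
$$|H(y)-H(y')|\le\sqrt p\;\mathbb E_w\sum_bP_{w,b}|\Delta_{w,b}|\le\Big(\mathbb E_w\sum_bP_{w,b}^2\Big)^{1/2}\|\Delta\| .$$
The expression in parentheses is a collision probability, as in Dinur and Steurer (2014). It is at most $\mathbb E_w\max_bP_{w,b}\le\mathrm{val}$, which proves the claim.

If $\mathrm{val}=1$, let $y^*$ be $1/\sqrt p$ times the indicator of a satisfying labeling of $V$. It is a unit vector, and $\|Y_u(sy^*)\|_\infty=s$ for all $u$ and $s\ge0$. Thus $H(sy^*)\ge s-\zeta$ for $0\le s\le R$.

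*The logit.* On inputs $v=(t,y)$ define
$$f(t,y)=-1+t-\alpha^2\sigma(t-\zeta)+\alpha\sqrt{1-\alpha^2}\,H(y).$$
Near the origin $f=-1+t$. On the ball, the function $f-t$ has Lipschitz constant at most $\sqrt{\alpha^4+\alpha^2(1-\alpha^2)}=\alpha$. So $f$ is $\alpha$-almost linear.

The neurons of $H$ do not depend on $t$. By homogeneity of the ReLU we can rescale them so that their output weights have norm at most 1. Then $\kappa\le3$.

If the formula is satisfiable, then at $v=s(\sqrt{1-\alpha^2},\,\alpha y^*)$, which has norm $s$,
$$f(v)\ge-1-\zeta+s\sqrt{1-\alpha^2}.$$
Otherwise, throughout the ball,
$$f(v)\le-1+\zeta+(1-\alpha^2+\sqrt\zeta)\|v\| .$$
So we can take $r_{\rm yes}=\frac{1+\zeta}{\sqrt{1-\alpha^2}}$ and $r_{\rm no}=\frac{1-\zeta}{1-\alpha^2+\sqrt\zeta}$. Their ratio tends to $1/\sqrt{1-\alpha^2}$ as $\zeta\to0$.

**Part 2: vertex cover.** Dinur et al. (2005), applied with a large constant edge size, give a polynomial-time reduction to hypergraphs with vertex weights $g_i\ge0$ that sum to 1. A satisfiable formula yields a vertex cover of weight at most $\zeta$. Otherwise every vertex cover has weight at least $1-\zeta$. Define
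$$H(v)=\min_{\text{edges }E}\ \max_{i\in E}\,(-v_i),\qquad \chi(s)=\sigma(s-\zeta)-\sigma(-s-\zeta),$$
$$f(v)=-1+\langle g,v\rangle+\alpha\chi(H(v)).$$
This is a ReLU network of polynomial size. The function $\chi\circ H$ vanishes near $0$ and is 1-Lipschitz in $\ell_\infty$, so $f$ is $\alpha$-almost linear. Note that $|\chi(s)-s|\le\zeta$.

If there is a light cover, put $v_i=-s$ on it and $v_i=s$ elsewhere. Then $H(v)=s$, and
$$f(v)\ge-1-\zeta+(1+\alpha-2\zeta)s .$$
Otherwise, take any $v$ and let $s=\|v\|_\infty$, so that $|H(v)|\le s$. The set $\{i:v_i\le-H(v)\}$ is a cover, so it has weight at least $1-\zeta$. Hence $\langle g,v\rangle\le-H(v)+2\zeta s$, and
$$f(v)\le-1+\zeta-(1-\alpha)H(v)+2\zeta s\le-1+\zeta+(1-\alpha+2\zeta)s .$$
The ratio $r_{\rm no}/r_{\rm yes}$ tends to $\frac{1+\alpha}{1-\alpha}$ as $\zeta\to0$. ∎

### C.2 Proof of Theorem 5.2

Let $d=k$ and $\alpha'=\alpha/\sqrt{1+\zeta^2R^2}$. Choose $j_*\in[k]$ uniformly. Put $\epsilon_{j_*}=1$ and $\epsilon_j=-1$ for the other classes, and define
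$$f_j(v)=-1+v_j+\epsilon_j\alpha'\sigma(Z_j(v)),\qquad Z_j(v)=v_j-2\zeta-\zeta^2\sum_{i\ne j}\sigma(v_i-\zeta).$$
Here $g_j$ is the $j$-th coordinate vector. In the ball at most $R^2/\zeta^2$ coordinates exceed $\zeta$, so $Z_j$ is $\sqrt{1+\zeta^2R^2}$-Lipschitz there. The network is therefore $\alpha$-almost linear.

The vector $a_j$ has one nonzero entry, $\pm\alpha'$, and $b_j$ has two, both equal to 1. So $\kappa\le2$. Along the ray $tu_j$, both $f_j$ and $\hat f_j$ equal $-1+t+\epsilon_j\alpha'\sigma(t-2\zeta)$. So $\omega=0$.

This formula also gives $r_{j_*}\le(1+2\zeta)/(1+\alpha')$. For $j\ne j_*$, use $\sigma(Z_j)\ge Z_j$ and $\sum_i\sigma(v_i-\zeta)\le\|v\|^2/\zeta$. Throughout the ball these give
$$f_j(v)\le-1+(1-\alpha')\|v\|+\zeta(2+R^2).$$
For small $\zeta$, then, $j_*$ is the only $\rho$-good class.

Say that a query $v\in\mathbb R^k$ *touches* class $j$ if $Z_j(v)\ge0$. In that case $\sigma(v_j-\zeta)>\zeta^2\sum_{i\ne j}\sigma(v_i-\zeta)$. So any query, inside or outside the ball, touches at most $C=1+\zeta^{-2}$ classes. If $j$ is not touched, then $f_j$ does not depend on $\epsilon_j$ in a neighborhood of $v$.

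Fix the random bits of the algorithm and run it on the network with all $\epsilon_j=-1$. It touches or lists at most $CT+L$ classes. If $j_*$ is not among them, the run on the true network is identical and does not list $j_*$. ∎

### C.3 Proof of Theorem 5.3

In the Orthogonal Vectors problem we are given $X_1,\dots,X_k,Y_1,\dots,Y_k\in\{0,1\}^{\lceil\log^2k\rceil}$ and must decide whether some $\langle X_j,Y_l\rangle$ is zero. The hypothesis says that no randomized algorithm does this in time $O(k^{2-c'})$ for any $c'>0$. It follows from the randomized strong exponential time hypothesis (Williams, 2005).

Let $\beta_j=1$ if $X_j$ is orthogonal to some $Y_l$, and $\beta_j=0$ otherwise. We build, in time $k\,\mathrm{polylog}\,k$, a network that satisfies on the ball
$$f_j(v)=-1+v_j+(2\beta_j-1)\,\alpha\,\sigma(v_j-2\zeta). \tag{5}$$

Put $q=\lceil R^2/\zeta^2\rceil$. A *group* is a residue class of $[k]$ modulo one of the first $q\lceil\log_2k\rceil+1$ primes. There are $\mathrm{polylog}\,k$ groups. A nonzero difference of two indices has fewer than $\log_2k$ prime factors. So for every $j$ and every set of at most $q$ other indices, some group contains $j$ and none of those indices.

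The network computes
$$p_i=\sigma(v_i-2\zeta),\qquad c_i=\frac{\sigma(v_i-\zeta)-p_i}\zeta\in[0,1],$$
$$o_G=\max_l\ \sigma\Big(1-\Big\langle Y_l,\sum_{i\in G}c_iX_i\Big\rangle\Big),\qquad y_j=\max_{G\ni j}o_G,$$
$$f_j(v)=-1+v_j+\alpha p_j-2\alpha\,\sigma(p_j-Ry_j).$$
The inner vector sum is computed once for each group $G$, so the network has $k\,\mathrm{polylog}\,k$ nonzero weights.

We verify (5). If $p_j=0$, it holds because $y_j\ge0$. If $p_j>0$, then $c_j=1$, and so $o_G\le\beta_j$ for every $G\ni j$. In the ball at most $q$ indices have $c_i>0$. Some group separates $j$ from the others among them, and for that group $o_G=\beta_j$. Thus $y_j=\beta_j$, and (5) follows because $p_j\le R$.

By (5), the network is $\alpha$-almost linear. At the origin $y_j=1$, so the last neuron in $f_j$ is inactive and $a_j$ has only the nonzero entries $\alpha$ and $-2\alpha$. The vector $b_j$ has two nonzero entries, both equal to 1. Hence $\kappa\le4$.

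Finally, (5) gives $r_j=\frac{1+2\alpha\zeta}{1+\alpha}$ if $\beta_j=1$, and $r_j=\frac{1-2\alpha\zeta}{1-\alpha}$ otherwise. If an orthogonal pair exists and $\zeta$ is small, every $\rho$-good class has $\beta_j=1$. We can compute $\beta_j$ for the returned class in time $k\,\mathrm{polylog}\,k$. The assumed algorithm would therefore solve Orthogonal Vectors in time $k^{2-c}\,\mathrm{polylog}\,k$. ∎
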